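\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[breaklinks=true, hidelinks]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\const}{\mathrm{const}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

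\begin{document}

\title{Necessary and sufficient conditions for Markov equilibrium control\\ over an infinite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over a finite horizon, setwise continuous transitions give time-inconsistent control problems a nonrandomized Markov equilibrium (Bayraktar and Han, 2023). We determine what an infinite horizon requires. Costs are bounded, summable and continuous in the control, constraint sets are compact, and the law of the next state is a setwise continuous function of the control alone. Randomized Markov equilibria exist for all constraints and objectives if and only if this function is continuous in total variation. If it is not, then every summable non-exponential discount function admits a problem without stationary $\eps$-equilibria for some $\eps>0$. Nonrandomized Markov equilibria exist for all constraints and objectives if and only if the control has no effect on the atomless part of the law. They can fail to exist for a scalar Gaussian system with two controls and quasi-hyperbolic discounting.
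\end{abstract}

\section{Introduction}
This paper concerns discrete-time stochastic control with the time-inconsistent objectives of \cite{bjork14}, which allow non-exponential discounting, state-dependent preferences, and nonlinear functions of expectations. Following \cite{strotz55}, the agent at each date is a separate player, and a policy is an equilibrium if no player gains by changing her own control. \citet[Section 6]{bjork14} asked when an equilibrium exists.

\cite{bh23} gave an answer for a finite horizon. Their condition on the dynamics is setwise continuity: the expectation of each bounded Borel function of the next state is continuous in the control. Backward induction then yields a nonrandomized Markov equilibrium. Under exponential discounting, the same condition also suffices over an infinite horizon \citep[Chapter 8]{hl99}. For quasi-hyperbolic discounting over an infinite horizon, \cite{jn21} assume that transition densities are continuous in the $L^1$ norm, and their general existence theorem gives a randomized policy. \cite{bh23} note how similar the two assumptions are. This leaves two questions. Does an infinite horizon need norm continuity? Does it need randomization, even when the policy may depend on time?

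We show that both answers are yes, and we identify exactly when. Fix a setwise continuous kernel $P(dx|u)$, so that the current state restricts the dynamics only through its constraint set. Consider all problems for this kernel with compact constraint sets and with bounded, summable costs that are continuous in the control.
\begin{enumerate}[label={(\arabic*)}]
\item They all have randomized Markov equilibria if and only if $P$ is norm continuous. If it is not, then for \emph{every} summable non-exponential discount function, some discounted problem has no stationary $\eps$-equilibrium for some $\eps>0$ (Theorem \ref{thm:main}).
\item They all have nonrandomized Markov equilibria if and only if the atomless part of $P(\cdot|u)$ does not depend on $u$ (Theorem \ref{thm:pure}).
\end{enumerate}
The second condition fails for $x_{t+1}=u_t+W_t$ whenever $W_t$ has a density, although such noise is the basic source of existence over a finite horizon.

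The idea behind (1) is that any failure of norm continuity supplies infinitely many controls, each of which biases its own, nearly independent, random sign in the next state. Under non-exponential discounting, a choice that is almost a tie for one player matters to her predecessors. The signs therefore serve as wires, and the players as threshold gates. We wire them so that an equilibrium is a fixed point of a map on an infinite-dimensional space, where Brouwer's theorem fails. The underlying maps are adapted from \cite{klee55} and \cite{ls85}, and the simulation of gates by players is familiar from \cite{dgp09}. The difficulty is to realize these maps with a kernel and a discount function that are given in advance.

On finite state spaces, infinite-horizon equilibria were obtained by \cite{hz21} and \cite{bhwz23}. The latter paper also shows that stationary equilibria may need randomization. \cite{cw26} treat countable state spaces with unbounded rewards, and they describe recent work on uncountable spaces based on weak-star compactness. \cite{jn21} obtain nonrandomized equilibria under additional conditions, including for countable state spaces. Both of our conditions hold automatically on a countable space, so neither obstruction is visible there. For stochastic games, \cite{levy13} has an example without stationary $\eps$-equilibria, but its transitions have no densities. The example of \cite{lm15} has densities and excludes only exact equilibria. With norm continuous densities, stationary $\eps$-equilibria and stationary equilibria with public randomization exist \citep{nowak85,nr92}. Our construction shows that both of these theorems fail under setwise continuity (Proposition \ref{prop:game}).

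Section \ref{sec:form} sets up the model. Section \ref{sec:exist} treats randomized equilibria and Section \ref{sec:pure} nonrandomized ones. Section \ref{sec:example} contains examples with quasi-hyperbolic discounting and the application to games. One lemma is proved in the Appendix.

\section{Problem formulation}\label{sec:form}
A Borel space is a Borel subset of a Polish space. Time is $t\in\N=\{1,2,\ldots\}$. The model has the following components:
\begin{enumerate}[label={(\arabic*)}]
\item A state space $\cX$ and a control space $\cA$, both nonempty Borel spaces.
\item Nonempty compact constraint sets $U(x)\subset\cA$, whose graph $\Gamma=\{(x,u): u\in U(x)\}$ is Borel.
\item A Borel stochastic kernel $P(dx'|x,u)$ on $\cX$ given $\Gamma$.
\end{enumerate}
We write $\|\cdot\|$ for the supremum norm of a function. For a signed measure, $\|\nu\|=\sup_{\|V\|\le1}\int V d\nu$. A function on $\Gamma$ is \emph{regular} if it is bounded, Borel, and continuous in $u$ for each $x$. The kernel is \emph{setwise continuous} if $\int V(x')P(dx'|x,u)$ is regular for every bounded Borel $V$. This is \citet[Assumption 3.3 (4)]{bh23}. It is \emph{norm continuous} if $u\mapsto P(\cdot|x,u)$ is continuous in total variation for each $x$. It is \emph{dominated} if all $P(\cdot|x,u)$ have densities with respect to one probability measure $\mu$.

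A \emph{decision rule} is a Borel kernel $\rho(du|x)$ with $\rho(U(x)|x)=1$. A \emph{Markov policy} is a sequence $\pi=(\pi_t)_{t\in\N}$ of decision rules. It is \emph{stationary} if $\pi_t$ does not depend on $t$, and \emph{nonrandomized} if each $\pi_t(\cdot|x)$ is a point mass. Suppose the player at time $t$ is in state $x_t=x$ and chooses $u_t=u$, and all later players follow $\pi$. Her cost is
\begin{equation}\label{eq:obj}
\cL^\pi_t(x,u)=\E\Big[\sum_{k=0}^\infty C_k(x,x_{t+k},u_{t+k})\Big]+G\Big(x,\E\Big[\sum_{k=0}^\infty H_k(x_{t+k},u_{t+k})\Big]\Big).
\end{equation}

\begin{assumption}\label{assum}
The functions $C_k:\cX\times\Gamma\to\R$ and $H_k:\Gamma\to\R^m$ are Borel and continuous in the control, with $\sum_k(\|C_k\|+\|H_k\|)<\infty$. The function $G:\cX\times\R^m\to\R$ is bounded, Borel, and continuous in its second argument.
\end{assumption}

A \emph{problem} for a given kernel consists of constraint sets $U$ and an objective satisfying Assumption \ref{assum}. Under setwise continuity, $\cL^\pi_t$ is regular. A Markov policy is an \emph{$\eps$-equilibrium} if
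\begin{equation}\label{eq:equil}
\int\cL^\pi_t(x,u)\,\pi_t(du|x)\le\min_{u\in U(x)}\cL^\pi_t(x,u)+\eps\qquad\text{for all } t\in\N,\ x\in\cX.
\end{equation}
It is an \emph{equilibrium} if this holds with $\eps=0$, that is, if every player uses only optimal controls.

A \emph{discount function} is a summable sequence $d=(d_k)_{k\ge0}$ of nonnegative numbers with $d_0=1$. It is \emph{exponential} if $d_k=d_1^k$ for all $k$. It is \emph{quasi-hyperbolic} if $d_k=\beta\delta^k$ for $k\ge1$, where $\beta,\delta\in(0,1)$. A problem is \emph{$d$-discounted} if $G=0$ and $C_k(y,x,u)=d_kc(x,u)$ for a regular function $c$.

For a decision rule $\rho$ and a bounded Borel function $f$ on $\Gamma$, define
\[
Q_\rho f(x,u)=\iint f(x',u')\,\rho(du'|x')\,P(dx'|x,u).
\]
We quote three standard facts.

\begin{lemma}\label{lem:facts}
\begin{enumerate}[label={(\arabic*)}]
\item If $f$ is regular, then $\min_{u\in U(x)}f(x,u)$ is Borel in $x$ and is attained by a nonrandomized decision rule \citep[Theorem 4.1 and Corollary 4.3]{rieder78}.
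\item Let $\nu$ be a finite atomless measure on $\cX$, let $\rho$ be a decision rule, and let $f_1,\ldots,f_n$ be bounded Borel functions on $\Gamma$. Some nonrandomized decision rule gives the same values as $\rho$ to all the integrals $\iint f_i\,d\rho\,d\nu$ \citep{fp06}.
\item Fix a probability measure $\mu$ on $\cX$. Let $\cR$ be the set of decision rules modulo $\mu$-null sets, with the coarsest topology that makes $\rho\mapsto\iint f\,d\rho\,d\mu$ continuous for all regular $f$. Then $\cR$ is a compact, metrizable, convex subset of a Hausdorff locally convex space. (Embed $\cA$ in the Hilbert cube and apply \citealp[Section 2]{balder88}.)
\end{enumerate}
\end{lemma}

\section{Existence}\label{sec:exist}
We begin with a sufficient condition. It extends the existence theorem of \cite{jn21} to the objective \eqref{eq:obj}. The proof is the usual fixed point argument with Young measures.

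\begin{proposition}\label{prop:suff}
If $P$ is dominated and norm continuous, then every problem has a stationary equilibrium.
\end{proposition}
\begin{proof}
Form $\cR$ with a dominating measure $\mu$, and let $\rho_n\to\rho$ in $\cR$. Suppose $f_n$ and $f$ are regular and uniformly bounded, and $f_n(x,\cdot)\to f(x,\cdot)$ uniformly on $U(x)$ for each $x$. Then $\int f_n\,d\rho_n\to\int f\,d\rho$ weak-star in $L^\infty(\mu)$, and this convergence is uniform on norm compact subsets of $L^1(\mu)$. The densities of $P(\cdot|x,u)$, $u\in U(x)$, form such a subset. Hence
\begin{equation}\label{eq:unif}
Q_{\rho_n}f_n(x,\cdot)\to Q_\rho f(x,\cdot)\quad\text{uniformly on } U(x),\text{ for each } x.
\end{equation}
Fix $y$ and iterate \eqref{eq:unif}, starting from $C_k(y,\cdot,\cdot)$ and from $H_k$. By Assumption \ref{assum}, the costs of the stationary policies satisfy $\cL^{\rho_n}(y,\cdot)\to\cL^\rho(y,\cdot)$ uniformly on $U(y)$.

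By dominated convergence, $(\rho,\rho')\mapsto\iint\cL^\rho\,d\rho'\,d\mu$ is jointly continuous. It is affine in $\rho'$. The Kakutani--Fan--Glicksberg theorem gives $\rho$ such that $\rho'=\rho$ is a minimizer. By Lemma \ref{lem:facts} (1), $\rho(\cdot|x)$ is concentrated on the minimizers of $\cL^\rho(x,\cdot)$ for $x$ outside a Borel $\mu$-null set. On that set, replace $\rho$ by a Borel minimizer. This does not change $\cL^\rho$, so we obtain an equilibrium.
\end{proof}

In the rest of this section and in Section \ref{sec:pure}, the kernel has the form $P(\cdot|x,u)=P_u$, and continuity refers to $u\mapsto P_u$ on all of $\cA$. Thus the control specifies the law of the next state, as savings or portfolio holdings do. Setwise continuity then implies domination: take $\mu=\sum_n2^{-n}P_{u_n}$ for a dense sequence $(u_n)$ in $\cA$. We fix such a $\mu$.

\begin{theorem}\label{thm:main}
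Let $u\mapsto P_u$ be setwise continuous, and let $d$ be any non-exponential discount function. The following are equivalent.
\begin{enumerate}[label={(\arabic*)}]
\item The map $u\mapsto P_u$ is norm continuous.
\item Every problem has a stationary equilibrium.
\item Every problem has a Markov equilibrium.
\item Every $d$-discounted problem has a stationary $\eps$-equilibrium for every $\eps>0$.
\end{enumerate}
\end{theorem}

Proposition \ref{prop:suff} shows that (1) implies (2), and (2) clearly implies (3) and (4). We now suppose that (1) fails and refute (3) and (4).

\subsection{Extracting independent signs}
Let $I$ be a countably infinite set. Under a reference probability $\PP$, let $\omega=(\omega_i)_{i\in I}$ be independent fair signs, and let $\zeta$ be uniform on $[0,1]$ and independent of $\omega$. Put $\omega_\infty=0$. The next lemma finds a copy of these variables in the state space. It is in the spirit of the subsequence principle \citep{aldous77}.

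\begin{lemma}\label{lem:signs}
Suppose $u\mapsto P_u$ is setwise continuous but not norm continuous. Then there are $a_\infty\in\cA$ and $\gamma,\kappa_0\in(0,1]$ with the following property. For all $\kappa\in(0,\kappa_0]$ and $\eta>0$, there exist a Borel set $E$ containing no atom of $\mu$, distinct controls $a_i\ne a_\infty$, $i\in I$, that converge to $a_\infty$, and a Borel map $x\mapsto(\omega(x),\zeta(x))$ from $E$ to $\{-1,1\}^I\times[0,1]$, such that
\begin{equation}\label{eq:signs}
\Big|\int_EF(\omega(x),\zeta(x))\,P_{a_i}(dx)-\kappa\,\E\big[(1+\gamma\omega_i)F(\omega,\zeta)\big]\Big|\le\eta\|F\|
\end{equation}
for all $i\in I\cup\{\infty\}$ and all bounded Borel $F$.
\end{lemma}
\begin{proof}
Choose distinct $u_n\to a_\infty$ with $\inf_n\|P_{u_n}-P_{a_\infty}\|>0$. Let $p$ be the density of $P_{a_\infty}$ and $f_n$ the density of $P_{u_n}-P_{a_\infty}$. Then $f_n\to0$ weakly in $L^1(\mu)$. By the Dunford--Pettis theorem, $(|f_n|)$ is uniformly integrable. After passing to a subsequence, $|f_n|\to h$ weakly in $L^1(\mu)$ and $\sgn f_n\to s$ weak-star in $L^\infty(\mu)$.

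We have $\int h\,d\mu>0$. The function $h$ vanishes at the atoms of $\mu$. It also vanishes a.e.\ on $\{p=0\}$, where $|f_n|=f_n$. So for some $\gamma\in(0,1]$, the set of non-atoms at which $h\ge2\gamma p>0$ has $P_{a_\infty}$-measure $\kappa_0>0$. Let $E$ be a Borel subset of it with $P_{a_\infty}(E)=\kappa$. On $E$, put $g_n=\gamma(\sgn f_n-s)p/h$. Then $|g_n|\le1$ and $g_nf_n=\gamma(|f_n|-sf_n)p/h$. For each fixed control $u$ and Borel set $B\subset E$, it follows that
\begin{equation}\label{eq:limits}
\int_Bg_n\,dP_u\to0,\qquad P_{u_n}(B)\to P_{a_\infty}(B),\qquad\int_Bg_n\,dP_{u_n}\to\gamma P_{a_\infty}(B).
\end{equation}

We choose controls $a_k$ and Borel functions $\omega_k:E\to\{-1,1\}$ by induction on $k\in\N$. For $i\in\{1,\ldots,k,\infty\}$, consider the image of $P_{a_i}|_E$ under $(\omega_1,\ldots,\omega_k)$, and its norm distance from the measure on $\{-1,1\}^k$ with masses $\kappa2^{-k}(1+\gamma\omega_i)$. Let $\eta_k$ be the largest of these distances, so that $\eta_0=0$.

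Given the first $k-1$ steps, let $B$ range over the cells generated by $\omega_1,\ldots,\omega_{k-1}$. Take $a_k=u_n$ with $n$ large. By Lyapunov's convexity theorem, there is a sign function $\omega_k$ such that
\[
P_{a_i}(B\cap\{\omega_k=\pm1\})=\frac12\int_B(1\pm g_n)\,dP_{a_i}\qquad\text{for all } B\text{ and } i\in\{1,\ldots,k,\infty\}.
\]
By \eqref{eq:limits}, as $n\to\infty$ the right side tends to $P_{a_i}(B)/2$ if $i\ne k$, and to $(1\pm\gamma)P_{a_\infty}(B)/2$ if $i=k$. Hence $\eta_k\le\eta_{k-1}+2^{-k}\eta$ for large $n$.

Thus all $\eta_k\le\eta$. The same bound holds for the laws of the infinite sequence, because total variation can be computed on the algebra of cylinder sets. Finally, use the signs with odd indices as the binary digits of $\zeta$, discard their controls, and relabel the even indices by $I$.
\end{proof}

The set $\{a_i: i\in I\cup\{\infty\}\}$ is compact, and $a_\infty$ is its only non-isolated point. Each constraint set below is a subset of it that is finite or contains $a_\infty$, and is therefore compact.

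\subsection{A problem without Markov equilibria}\label{sec:markov}
We force every equilibrium to move along a half-line, as in the fixed-point-free map of \cite{klee55}. The motion is towards the endpoint as time advances, so it cannot last forever.

\begin{proof}[Proof that (3) implies (1) in Theorem \ref{thm:main}]
Suppose (1) fails. Apply Lemma \ref{lem:signs} with $I=\{0,1,2,\ldots\}$, $\kappa=\kappa_0$ and $\eta=\kappa\gamma/100$, and write $P_i=P_{a_i}$. By Mazur's lemma, there is $J\ge1$ such that a convex combination of $P_1,\ldots,P_J$ is within $\eta$ of $P_\infty$ in norm. Put $\chi(a_i)=1$ for $J<i\le\infty$ and $\chi(a_i)=0$ for $i\le J$.

By \eqref{eq:signs}, $(P_0-P_\infty)(\{\omega_0=1\})\ge\kappa\gamma/2-2\eta>0$. The Hahn decomposition gives a Borel set $E_1\subset\{x\in E:\omega_0(x)=1\}$ such that $\nu=(P_0-P_\infty)|_{E_1}$ is a nonzero positive measure. As $\nu$ is atomless, there is a Borel function $\ell:E_1\to(0,\infty)$ with $\nu(\ell>s)=\nu(E_1)e^{-s}$.

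Let $E_2=\{x\in E:\omega_0(x)=-1\}$. For $y\in E_2$ and $s\ge0$, let $w_s(y)$ be the value at $J+2+s$ of the piecewise linear interpolation of $i\mapsto\omega_i(y)$. Set
\[
S(y,s)=e^{-s}\big(w_s(y)+1-2\zeta(y)\big),\qquad\theta(s)=\eta(3-e^{-s}).
\]
The right derivative satisfies $|\partial_sS(y,s)|\le4e^{-s}$. For $y\in E_1$, define
\begin{gather*}
U(y)=\{a_i:1\le i\le J\text{ or }J+\ell(y)\le i\le\infty\},\\
C_0(y,x,u)=\theta(\ell(y))\chi(u),\qquad C_1(y,x,u)=-\id_{E_2}(x)\chi(u).
\end{gather*}
For $y\in E_2$, define $U(y)=\{a_0,a_\infty\}$ and
\[
C_0(y,x,u)=-S(y,0)\chi(u),\qquad C_1(y,x,u)=\id_{E_1}(x)\,\frac{e^{\ell(x)}\partial_sS(y,\ell(x))}{\nu(E_1)}\,\chi(u).
\]
Elsewhere, let $U(y)=\{a_\infty\}$. All remaining costs are zero. Assumption \ref{assum} holds.

Let $\pi$ be a Markov equilibrium, and put
\[
v_t(x)=\int\chi(u)\,\pi_t(du|x),\qquad z^t_i=\int_{E_2}v_t\,d(P_i-P_\infty).
\]
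At time $t$ and state $y\in E_1$, the least cost with $\chi=0$ minus the least cost with $\chi=1$ is $m_t(\ell(y))$, where
\[
m_t(s)=\max_{J+s\le i\le\infty}z^{t+1}_i-\max_{1\le b\le J}z^{t+1}_b-\theta(s),\qquad s>0.
\]
The function $m_t$ is strictly decreasing. The first maximum tends to zero as $s\to\infty$, by setwise continuity. The second is at least $-\eta$, by the choice of $J$. So $m_t(s)<0$ for large $s$, and $\tau_t=\sup(\{0\}\cup\{s:m_t(s)>0\})$ is finite. Optimality gives $v_t=\id_{\{\ell<\tau_t\}}$ $\nu$-a.e.\ on $E_1$.

Consequently, for $y\in E_2$,
\[
\cL^\pi_t(y,a_0)-\cL^\pi_t(y,a_\infty)=S(y,0)+\int_0^{\tau_{t+1}}\partial_sS(y,s)\,ds=S(y,\tau_{t+1}).
\]
Write $w=w_{\tau_{t+1}}$. On $E_2$, the function $v_t$ lies between the indicators of $\{2\zeta<1+w\}$ and $\{2\zeta\le1+w\}$. Apply \eqref{eq:signs} to both indicators, multiplied by $\id_{\{\omega_0=-1\}}$. Since $\kappa\gamma/4=25\eta$, we get
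\[
\big|z^t_i-25\eta\,\E[\omega_iw]\big|\le2\eta,\qquad i\ge1.
\]
In particular, $z^t_b\le2\eta$ for $1\le b\le J$. An integer $i$ nearest to $J+2+\tau_{t+1}$ has $\E[\omega_iw]\ge1/2$, so $z^t_i\ge10\eta$. For $t\ge2$, it follows that $m_{t-1}(\tau_{t+1}+1)\ge10\eta-2\eta-3\eta>0$. Hence $\tau_{t-1}\ge\tau_{t+1}+1$. Then $\tau_1\ge\tau_{2k+1}+k\ge k$ for all $k$, a contradiction.
\end{proof}

\subsection{A discounted problem without approximate stationary equilibria}\label{sec:disc}
The preceding construction uses state-dependent preferences and arbitrarily small cost differences. Neither is available for statement (4). We use a robust substitute.

Let $I$ be the disjoint union of a nonempty finite set $I_0$ and a countably infinite set $I_1$. A \emph{test} is a Borel function of $(\omega,\zeta)$ with values $(b,M,\theta)$, where $b\in I_0$, $M\subset I_1$, and $\theta$ lies in a bounded subset of $\R$. Let $c_0(I)$ be the space of real families $(z_i)_{i\in I}$ that tend to zero. For $z\in c_0(I)$, put $z_\infty=0$ and
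\begin{equation}\label{eq:test}
\Delta_z=\max_{i\in M\cup\{\infty\}}z_i-z_b-\theta,\qquad N_i(z)=\E\big[\omega_i\id_{\{\Delta_z>0\}}\big].
\end{equation}

\begin{lemma}\label{lem:test}
There exist sets $I_0,I_1$, a test, and constants $K,\eps_0>0$ such that, for all $z\in c_0(I)$ and $s>0$,
\[
\PP(|\Delta_z|\le s)\le Ks\qquad\text{and}\qquad\sup_{i\in I}|N_i(z)-z_i|\ge\eps_0.
\]
\end{lemma}
The proof is in the Appendix. We show that an approximate equilibrium would give an approximate fixed point of $N$.

\begin{proof}[Proof that (4) implies (1) in Theorem \ref{thm:main}]
Suppose (1) fails. Since $d$ is not exponential, there is a least $n\ge1$ with $D:=d_{n+1}-d_1d_n\ne0$. Fix the test of Lemma \ref{lem:test}.

\emph{Step 1: the problem.} Add new indices $e_1,\ldots,e_{n-1}$ to $I$, and apply Lemma \ref{lem:signs} to the enlarged index set, with a small $\kappa$ and $\eta=\kappa^{n+2}$. Let $\cA'$ consist of the resulting controls and $a_\infty$. Put $B_j=\{e_j\}$ for $j<n$ and $B_n=I_0$. Let $\chi_j$ be the indicator of $\{a_i:i\in B_j\}$, which is continuous on $\cA'$, and write $\chi=\chi_n$.

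Split $\zeta$ into three independent uniform variables. The first is used by the test. The second assigns a \emph{role} $j$, uniform on $\{1,\ldots,n\}$. If $j<n$, the third selects an index $i^*$ uniformly from $B_{j+1}$. All of these objects become Borel functions of $x\in E$. Define
\[
U(x)=\begin{cases}
\{a_b\}\cup\{a_i:i\in M\cup\{\infty\}\},&\text{if $x\in E$ has role $n$},\\
\{a_{e_j}\},&\text{if $x\in E$ has role $j<n$ and $\omega_{i^*}=1$},\\
\{a_\infty\},&\text{otherwise}.
\end{cases}
\]
Set $\theta(x)=0$ unless $x$ has role $n$. Let $\lambda=\kappa\gamma/n$ and $q_j=\gamma/(2n|B_{j+1}|)$, and put
\[
R(x)=\frac{\id_E(x)\sum_{i\in B_1}\omega_i(x)}{\kappa^n\gamma Dq_1\cdots q_{n-1}},\qquad r(u)=\int R\,dP_u,\qquad c(x,u)=R(x)-d_1r(u)-\lambda\theta(x)\chi(u).
\]
The function $r$ is continuous by setwise continuity, so $c$ is regular. We claim that for small $\kappa$ there is no stationary $\kappa^3$-equilibrium.

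\emph{Step 2: the cost of a stationary policy.} Let $\rho$ be a decision rule and $Q=Q_\rho$. Each $Qf$ is a function of $u\in\cA'$ alone. Below, $\const$ is a number that does not depend on $u$. The bounds $O(\cdot)$ are uniform in $u\in\cA'$, $\rho$ and $\kappa$. Since $QR=r$,
\begin{equation}\label{eq:L}
\cL^\rho(x,u)=c(x,u)+\sum_{k\ge1}d_kQ^kc(u)=R(x)-\lambda\theta(x)\chi(u)+\Psi(u),
\end{equation}
where, by the choice of $n$,
\[
\Psi=\sum_{k\ge n}(d_{k+1}-d_1d_k)Q^kr-\lambda\sum_{k\ge1}d_kQ^k(\theta\chi).
\]
For $j<n$, the control $a_{e_j}$ is used exactly at the states with role $j$ and $\omega_{i^*}=1$. Therefore \eqref{eq:signs} gives
\[
r=\frac{\chi_1}{\kappa^{n-1}Dq_1\cdots q_{n-1}}+O(\eta\kappa^{-n}),\qquad Q\chi_j=\frac{\kappa}{2n}+\kappa q_j\chi_{j+1}+O(\eta).
\]
The operator $Q$ preserves constants and does not increase the norm. Hence
\[
DQ^{n-1}r=\const+\chi+O(\kappa^2).
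\]
Next, $P_u(E)\le\kappa+\eta\le2\kappa$ for $u\in\cA'$, and the only control outside $E$ is $a_\infty$. So $\|Qf\|\le2\kappa\|f\|$ whenever $f(x,a_\infty)=0$ for $x\notin E$. This gives $Q\chi=O(\kappa)$ and $Q(\theta\chi)=O(\kappa)$. Applied to $f=Q\chi-Q\chi(a_\infty)$, it gives $Q^2\chi=\const+O(\kappa^2)$. Thus $Q^kr=\const+O(\kappa^2)$ uniformly in $k>n$. As $d$ is summable,
\begin{equation}\label{eq:Psi}
\Psi=\const+Q\chi+O(\kappa^2).
\end{equation}

\emph{Step 3: the approximate fixed point.} Suppose $\rho$ is a stationary $\kappa^3$-equilibrium. Put $z_i=(\Psi(a_\infty)-\Psi(a_i))/\lambda$ for $i\in I$. Setwise continuity makes $\Psi$ continuous, so $z\in c_0(I)$. At a state with role $n$, \eqref{eq:L} gives
\[
\cL^\rho(x,a_b)-\min_{i\in M\cup\{\infty\}}\cL^\rho(x,a_i)=\lambda\Delta_z.
\]
If $|\Delta_z|>\kappa$ at this state, then \eqref{eq:equil} implies
\begin{equation}\label{eq:forced}
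\Big|\int\chi(u)\,\rho(du|x)-\id_{\{\Delta_z\le0\}}\Big|\le\frac{\kappa^3}{\lambda\kappa}=O(\kappa).
\end{equation}
By \eqref{eq:signs} and Lemma \ref{lem:test}, the states in $E$ with $|\Delta_z|\le\kappa$ have $P_{a_i}$-measure at most $2K\kappa^2+\eta$. Only states with role $n$ have a control with $\chi=1$. Thus, for $i\in I\cup\{\infty\}$ and with $N_\infty=0$,
\[
Q\chi(a_i)=P_{a_i}(\text{role }n,\ \Delta_z\le0)+O(\kappa^2)=\frac\kappa n\PP(\Delta_z\le0)-\lambda N_i(z)+O(\kappa^2).
\]
Together with \eqref{eq:Psi}, this yields $\sup_i|z_i-N_i(z)|=O(\kappa)$. For small $\kappa$, this contradicts Lemma \ref{lem:test}. The proof of Theorem \ref{thm:main} is complete.
\end{proof}

\begin{remark}
\begin{enumerate}[label={(\arabic*)}]
\item Nonexistence in Section \ref{sec:disc} holds on an open set of costs. If $c$ has no stationary $\eps$-equilibrium and $\|c'-c\|\le\eps/(4\sum_kd_k)$, then $c'$ has no stationary $\eps/2$-equilibrium.
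\item For exponential $d$, dynamic programming gives a stationary equilibrium under setwise continuity. By Theorem \ref{thm:main}, no other discount function has this property.
\item The counterexample to statement (3) has state-dependent preferences, and the one to statement (4) concerns stationary policies. We do not know whether (4) remains equivalent to (1) when time-dependent policies are allowed. Proposition \ref{prop:qh} gives a quasi-hyperbolic problem, with a specially chosen kernel, that has no exact Markov equilibrium at all.
\end{enumerate}
\end{remark}

\section{Nonrandomized equilibria}\label{sec:pure}
Over an infinite horizon, nonrandomized best responses can be forced to oscillate infinitely fast. The next lemma isolates the mechanism. Let $\langle x\rangle\in[-1/2,1/2)$ be the number with $x-\langle x\rangle\in\Z$, and put
\[
\Lambda(x)=1+2\langle x\rangle.
\]
Let $\varphi$ be a centered Gaussian density.

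\begin{lemma}\label{lem:osc}
Let $\delta\ge0$. There are no Borel functions $u_t:\R\to\{-1,1\}$ and bounded Borel functions $V_t:\R\to\R$, $t\in\N$, such that, with $\psi_t=\varphi*V_t$,
\begin{equation}\label{eq:osc}
\psi_{t+1}(u_t\Lambda)\ge\psi_{t+1}(-u_t\Lambda)\quad\text{and}\quad V_t=u_t\Lambda+\delta\psi_{t+1}(u_t\Lambda)\qquad\text{a.e., for all } t.
\end{equation}
\end{lemma}
\begin{proof}
Suppose such functions exist. Each $\psi_t$ is bounded and real analytic. We first show that $\psi_t$ is not even. Otherwise $V_t$ is a.e.\ even, because convolution with $\varphi$ is injective on $L^\infty(\R)$. For $|x|<1/2$, we have $\Lambda(\pm x)=1\pm2x$. So there are signs $e,e'$ such that
\[
e(1+s)+\delta\psi_{t+1}(e(1+s))=e'(1-s)+\delta\psi_{t+1}(e'(1-s))
\]
on a set of $s$ of positive measure, and hence for all real $s$. Boundedness forces $e'=-e$. Then $\delta[\psi_{t+1}(e(s-1))-\psi_{t+1}(e(s+1))]=2e$ for all $s$. Summing over $s=0,2,\ldots,2k$ with $k$ large contradicts boundedness.

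It follows that $\psi_{t+1}(s)-\psi_{t+1}(-s)$ has only isolated zeros. By \eqref{eq:osc}, $u_t=\sgn[\psi_{t+1}(\Lambda)-\psi_{t+1}(-\Lambda)]$ a.e. Up to null sets, all $u_t$, $V_t$ and $\psi_t$ therefore have period one. Since $\Lambda(x)-2x\in\Z$,
\begin{align*}
u_t(x)&=\sgn[\psi_{t+1}(2x)-\psi_{t+1}(-2x)],\\
V_t(x)&=u_t(x)+2\langle x\rangle u_t(x)+\delta\max\{\psi_{t+1}(2x),\psi_{t+1}(-2x)\}.
\end{align*}
Thus $u_t$ is odd, and it is the odd part of $V_t$. The odd part of $\psi_{t+1}$ is then $\varphi*u_{t+1}$, and
\[
u_t(x)=\sgn\big[(\varphi*u_{t+1})(2x)\big]\quad\text{a.e.}
\]
If $u_{t+1}$ has period $q$, then $u_t$ has period $q/2$. So $u_1$ has period $2^{-k}$ for every $k$ and is a.e.\ constant. This is impossible for an odd function with values $\pm1$.
\end{proof}

\begin{theorem}\label{thm:pure}
Let $u\mapsto P_u$ be setwise continuous. Every problem has a nonrandomized Markov equilibrium if and only if the atomless part of $P_u$ does not depend on $u$.
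\end{theorem}
\begin{proof}
\emph{Necessity.} Suppose two controls have different atomless parts. By the Hahn decomposition, we can label them $+1$ and $-1$ and find a Borel set $E$ such that $\nu=(P_{+1}-P_{-1})|_E$ is positive, nonzero and atomless. By the isomorphism theorem for measures \citep[Theorem 17.41]{kechris95}, we may identify $E$ with $[-1/2,1/2)$ and $\nu/\nu(E)$ with Lebesgue measure. Let $U(x)=\{+1,-1\}$ for all $x$. For $x,y\in E$, put
\[
C_1(y,x,u)=-u\Lambda(x)\sum_{k\in\Z}\big[\varphi(\Lambda(y)-x-k)-\varphi(-\Lambda(y)-x-k)\big],
\]
which is bounded. All remaining costs are zero. Given a nonrandomized Markov policy $\pi=(u_t)$, extend $u_t|_E$ periodically to $\R$, and set $V_t=u_t\Lambda$ and $\psi_t=\varphi*V_t$. For $y\in E$,
\[
\cL^\pi_t(y,+1)-\cL^\pi_t(y,-1)=-\nu(E)\big[\psi_{t+1}(\Lambda(y))-\psi_{t+1}(-\Lambda(y))\big].
\]
An equilibrium would satisfy \eqref{eq:osc} with $\delta=0$, which Lemma \ref{lem:osc} excludes.

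\emph{Sufficiency.} Let $\nu$ be the common atomless part, and let $\cX_0$ be the countable set of atoms of $\mu$. Then $P_u=\nu+P_u|_{\cX_0}$. By Scheff\'e's lemma on $\cX_0$, the kernel is norm continuous.

For $n\in\N$, fix a nonrandomized decision rule at all times $t>n$, and choose Borel minimizers at $t=n,\ldots,1$ by backward induction, as in \cite{bh23}. Call this policy $\pi^n$. Along a subsequence, $\pi^n_t\to\pi_t$ in $\cR$ for every $t$. By \eqref{eq:unif}, $\cL_t^{\pi^n}(x,\cdot)\to\cL^\pi_t(x,\cdot)$ uniformly for each $x$. Passing to the limit gives
\begin{equation}\label{eq:regret}
\iint\Big(\cL^\pi_t(x,u)-\min_{U(x)}\cL^\pi_t(x,\cdot)\Big)\,\pi_t(du|x)\,\mu(dx)=0.
\end{equation}
For $x\in\cX_0$, the measure $\pi_t(\cdot|x)$ is a weak limit of point masses. So it is a point mass, and by \eqref{eq:regret} it sits at a minimizer.

It remains to remove the randomization outside $\cX_0$. Let $\pi'$ be any Markov policy that agrees with $\pi$ on $\cX_0$. Whatever the past, the law of the next state restricted to $\cX\setminus\cX_0$ is $\nu$. Decompose the $k$th terms in \eqref{eq:obj} according to the last time $s\in\{t+1,\ldots,t+k\}$ with $x_s\notin\cX_0$, if there is one. Under $\pi'$, this gives
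\begin{align*}
\E\Big[\sum_kC_k\Big]&=\bar C_t(x,u)+\sum_{s>t}\iint c_{t,s}(x,x',u')\,\pi'_s(du'|x')\,\nu(dx'),\\
\E\Big[\sum_kH_k\Big]&=\bar H_t(x,u)+\sum_{s>t}\iint h_{t,s}(x',u')\,\pi'_s(du'|x')\,\nu(dx').
\end{align*}
Here $\bar C_t,\bar H_t,c_{t,s},h_{t,s}$ are bounded Borel functions that depend on the policy only through its restriction to $\cX_0$.

For each $s$, Lemma \ref{lem:facts} (2) gives a nonrandomized $\pi'_s$ on $\cX\setminus\cX_0$ that has the same $\nu$-integrals as $\pi_s$ for the finitely many functions $h_{t,s}$, $t<s$, and for the time-$s$ integrand in \eqref{eq:regret}. Then $\pi'_s$ minimizes $\cL^\pi_s$ $\nu$-a.e. After a change on a $\nu$-null subset of $\cX\setminus\cX_0$, it does so everywhere. The argument of $G$ is the same under $\pi'$ and $\pi$, and the first series above does not involve $u$. So $\cL^{\pi'}_t-\cL^\pi_t$ is a function of $x$ alone, and $\pi'$ is an equilibrium.
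\end{proof}

\section{Examples}\label{sec:example}
\subsection{A scalar Gaussian system}
Let $\beta,\delta\in(0,1)$ and $\sigma>0$, and let $W_t$ be i.i.d.\ standard normal. Consider quasi-hyperbolic discounting with
\begin{equation}\label{eq:gauss}
\begin{gathered}
x_{t+1}=u_t\Lambda(x_t)+\sigma W_t,\qquad u_t\in\{-1,1\},\\
c(x,u)=\tfrac12(x-1)^2+\beta\delta u\Lambda(x)-\tfrac\delta2\Lambda(x)^2+4.
\end{gathered}
\end{equation}
This cost is nonnegative. It is unbounded, but the objective is finite because $|\Lambda|\le2$. Every finite-horizon truncation has a nonrandomized Markov equilibrium by \citet[Theorem 3.6]{bh23}.

\begin{proposition}
Over an infinite horizon, the model \eqref{eq:gauss} has no nonrandomized Markov equilibrium, stationary or not.
\end{proposition}
\begin{proof}
Let $\pi=(u_t)$ be a nonrandomized Markov policy and $y_t=u_t\Lambda(x_t)$. The conditional mean of $\frac12(x_{t+1}-1)^2$ is $\frac12\Lambda(x_t)^2-y_t+\frac12(1+\sigma^2)$. Substitute this into the objective. The terms $\Lambda(x_{t+k})^2$ with $k\ge1$ cancel, and so do the terms $y_t$. For $k\ge1$, the coefficient of $y_{t+k}$ is $-\beta(1-\beta)\delta^{k+1}$. Let $\varphi$ be the density of $\sigma W_t$, and put $V_t(x)=\E[\sum_{k\ge0}\delta^ky_{t+k}\,|\,x_t=x]$, a bounded function. Up to a function of $x$ alone,
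\[
\cL^\pi_t(x,u)=-\beta(1-\beta)\delta^2(\varphi*V_{t+1})(u\Lambda(x)).
\]
An equilibrium would satisfy \eqref{eq:osc}, contrary to Lemma \ref{lem:osc}.
\end{proof}
The same formula shows that tossing a fair coin in every state is an equilibrium, since then $V_t=0$.

\subsection{Quasi-hyperbolic discounting with bounded costs}
Let $\cX=[0,1]$ and $\cA=\{0\}\cup\{1/k:k\in\N\}$, and put
\begin{equation}\label{eq:sine}
P_0(dx)=dx,\qquad P_{1/k}(dx)=\big(1+\tfrac12\sin(2\pi kx)\big)dx.
\end{equation}
This kernel is setwise continuous by the Riemann--Lebesgue lemma, but it is not norm continuous. So all the counterexamples of Sections \ref{sec:exist} and \ref{sec:pure} apply to it. If the kernel may depend on the state, their state-dependent preferences can be replaced by present bias.

\begin{proposition}\label{prop:qh}
For any $\beta,\delta\in(0,1)$, there are two quasi-hyperbolic problems with regular costs, whose kernels $P(dx'|x,u)$ have bounded densities with respect to an atomless probability measure, such that:
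\begin{enumerate}[label={(\arabic*)}]
\item the first has a setwise continuous kernel and no Markov equilibrium;
\item the second has two controls and no nonrandomized Markov equilibrium.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply the constructions of Section \ref{sec:markov} and of Theorem \ref{thm:pure} to \eqref{eq:sine}. Both objectives have the form
\begin{equation}\label{eq:two}
f(x,u)+\int_0^1g(x,u,x')v_{t+1}(x')\,dx',\qquad v_t(x)=\int\chi(u)\,\pi_t(du|x).
\end{equation}
Here $f$ and $\chi$ are regular, and $g$ is a bounded Borel function of $(x,x')$ times the density of $P_u$ at $x'$.

Keep the constraints and enlarge the state to $(x,b)$ with $b\in\{-1,0,1\}$. Let the next $x'$ be uniform on $[0,1]$. Given $x'$, let $b'=0$ with probability $\frac12+\eps g(x,u,x')$, and let $b'$ have mean $\eps\id_{\{b=0\}}\chi(u)+(1-\beta)\delta\eps^2f(x,u)$. For small $\eps>0$, this defines a setwise continuous kernel with bounded densities. Take the cost $c(x,b,u)=b-\beta\delta\eps\id_{\{b=0\}}\chi(u)$.

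Let $\pi$ be a Markov equilibrium of the new problem. Put $v_t(x)=\int\chi(u)\pi_t(du|x,0)$, and write $b+V_t(x,b)$ for the expected $\delta$-discounted sum of costs from time $t$ on. Direct substitution gives $\cL^\pi_t=b+\beta\delta\Phi_t$, where
\begin{align*}
\Phi_t(x,b,u)&=(1-\beta)\delta\eps^2f(x,u)+\E[V_{t+1}(x',b')\,|\,x,b,u],\\
V_t(x,b)&=(1-\beta)\delta\eps\id_{\{b=0\}}v_t(x)+\delta\min_u\Phi_t(x,b,u).
\end{align*}
The kernel is the same at $(x,1)$ and $(x,-1)$, so $V_t(x,1)=V_t(x,-1)$ for all $t$. Hence no $\Phi_t$ depends on $b$, and $V_t(x,0)-V_t(x,1)=(1-\beta)\delta\eps v_t(x)$. It follows that $\Phi_t$ is $(1-\beta)\delta\eps^2$ times \eqref{eq:two}, plus a constant. So $(\pi_t(\cdot|x,0))_t$ is an equilibrium of the original problem, and it is nonrandomized if $\pi$ is. In both cases this is a contradiction.
\end{proof}

\subsection{Discounted stochastic games}
In a two-player stochastic game, a \emph{stationary correlated rule} is a Borel kernel from states to feasible pairs of actions. Stationary strategies, with or without a public random signal, induce such a rule. The next result therefore excludes stationary $\eps$-equilibria of both kinds.

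\begin{proposition}\label{prop:game}
Let $u\mapsto P_u$ be setwise continuous but not norm continuous, and let $\delta\in(0,1)$. There are $\eps>0$ and a two-player $\delta$-discounted stochastic game with the following properties. Player 1 chooses $u$ from a compact set $U(x)$, and the next state has law $P_u$. Player 2 has two actions. The costs are bounded, Borel and continuous in the actions. Under every stationary correlated rule, there is an initial state at which some player gains more than $\eps$ by switching to a fixed action in the first period.
\end{proposition}
\begin{proof}
Use $E,U,\theta,\chi,\lambda$ from Section \ref{sec:disc} with $n=1$, and let $\eps=\kappa^3$. Player 2 chooses $s\in\{0,1\}$. The costs are
\[
c_1(x,u,s)=\delta^{-1}\id_E(x)s-\lambda\theta(x)\chi(u),\qquad c_2(x,u,s)=|s-\chi(u)|.
\]
Suppose some rule admits no such gain, and define $Q$ from it as before. The first action of player 1 enters her total cost through $-\lambda\theta(x)\chi(u)+\Psi(u)$, where $\Psi=\sum_{k\ge1}\delta^kQ^kc_1$. The estimates of Step 2 give $\Psi=\const+Q(\id_Es)+O(\kappa^2)$.

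Define $z$ from $\Psi$ as in Step 3. Then \eqref{eq:forced} holds at the states in $E$ with $|\Delta_z|>\kappa$. Player 2 does not affect the transitions and may switch to $s=\id_{\{\Delta_z\le0\}}$. So the mean of $|s-\chi(u)|$ at these states is $O(\kappa)$. The other states of $E$ have measure $O(\kappa^2)$. Hence $Q(\id_Es)=Q\chi+O(\kappa^2)$, and \eqref{eq:Psi} holds. Step 3 now gives a contradiction for small $\kappa$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:test}}
We define a Lipschitz map without approximate fixed points, describe the maps that a test can produce, and then imitate the first by one of the second. The retraction onto pairs of adjacent coordinates in Step 1 follows the idea of \cite{ls85}.

\medskip\noindent\emph{Step 1: a map on $c_0(\N)$.} For $y\in c_0(\N)$, put
\[
m(y)=\max_{|k-l|\ge2}\min\{y_k^+,y_l^+\},\qquad r_k=(y_k-m(y))^+,\qquad\alpha(y)=\max_kr_k=\max_ky_k^+-m(y).
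\]
The sequence $r$ vanishes outside some pair $\{k_0,k_0+1\}$, and $\alpha$ is $2$-Lipschitz. For a direction $e\in\{-1,0,1\}$, let $\sigma_e(k)=\max\{k+e,1\}$ and $h_e(\alpha)=\alpha\dist(\alpha,J_e)$, where $J_{-1}=[0,2]$, $J_0=[2,4]$ and $J_1=[4,\infty)$. With $m=m(y)$ and $\alpha=\alpha(y)$, define
\[
T_l(y)=(1-\alpha)^+\id_{\{l=1\}}+4\sum_{(e,k):\,\sigma_e(k)=l}\min\big\{(y_k-m-h_e(\alpha))^+,5\big\}.
\]
For each $l$ the sum has three terms. Direction $e$ contributes nothing if $\dist(\alpha,J_e)\ge1$. We claim that
\begin{equation}\label{eq:gap}
\epsilon:=\|T(y)-y\|\ge1/27\qquad\text{for all } y\in c_0(\N).
\end{equation}
Note that $r_l\le y_l^+\le T_l+\epsilon$.

If $\alpha\ge5$, only $e=1$ contributes, so $T_l\le4r_{l-1}$ with $r_0=0$. Then $r_{k_0}\le\epsilon$ and $r_{k_0+1}\le5\epsilon$. Hence $\epsilon\ge1$.

If $\alpha\le1$, only $e=-1$ contributes. So $T_l=4r_{l+1}$ for $l\ge2$, and $T_1\ge4r_1+1-\alpha$. As $r$ is supported on a pair, $r_l\le5\epsilon$ for all $l\ge2$. Hence $y_l\le21\epsilon$ for $l\ge2$, $m\le21\epsilon$, and $\alpha\le r_1+5\epsilon$. Therefore
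\[
r_1+21\epsilon\ge y_1\ge T_1-\epsilon\ge3r_1+1-6\epsilon,
\]
which gives $27\epsilon\ge1$.

If $1<\alpha<5$, at most two adjacent directions contribute, one of them has $h_e(\alpha)=0$, and the truncation at $5$ is inactive. We show that $\alpha(T(y))\ge2\alpha$, which gives $2\epsilon\ge\alpha>1$. If $k_0=1$ and the directions are $-1$ and $0$, then $T(y)$ is supported on $\{1,2\}$ and has an entry of at least $4\alpha$, so the inequality holds. Otherwise, $T(y)/4$ is supported on three consecutive places. Read in one of the two orders, its entries are
\[
a,\quad b+a',\quad b',\qquad\text{where }\{a,b\}=\{r_{k_0},r_{k_0+1}\},\quad a'=(a-h)^+,\quad b'=(b-h)^+,
\]
for some $h\ge0$. Thus $\alpha(T(y))/4$ is the largest entry minus $\min\{a,b'\}$. This is at least $|a-b|$. It is also at least $b+a'-b'\ge\min\{a,b\}$. The two lower bounds add up to $\alpha$, so $\alpha(T(y))\ge2\alpha$. This proves \eqref{eq:gap}.

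\medskip\noindent\emph{Step 2: circuits.} A \emph{circuit} is a finite sum of maps $c_0(I)\to\R^I$ of the following two types. In both, $b\in I_0$ is fixed, $\theta$ is uniform on a nondegenerate bounded interval and independent of $(\omega,M)$, and $\Delta_z$ is as in \eqref{eq:test}.
\begin{enumerate}[label={(\Alph*)}]
\item Fix a target $i\in I$, a weight $w\ne0$, and a random set $M\subset I_1$ independent of $\omega$. Coordinate $i$ of the map is $w\PP(\Delta_z>0)$. The other coordinates vanish.
\item Fix $S\subset I_1$, an injection $\sigma:S\to I_1$, and a weight $w>0$. Let $M=\{k\in S:\omega_{\sigma(k)}=1\}$. For each $i\in I$, coordinate $i$ of the map is $2w\E[\omega_i\id_{\{\Delta_z>0\}}]$.
\end{enumerate}
In type (B), the coordinates outside $\sigma(S)$ vanish. The others lie in $[0,w]$, because the event $\{\Delta_z>0\}$ is increasing in $\omega$. Suppose moreover that $\theta\ge0$, $z_b\ge0$, and at most one $k\in S$ has $z_k>z_b$. Then the event involves at most one sign, and for every $k\in S$,
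\begin{equation}\label{eq:typeB}
\text{coordinate }\sigma(k)\text{ equals }w\PP(z_k-z_b>\theta).
\end{equation}

It suffices to find a circuit $F$ and $\eta>0$ with $\|F(z)-z\|\ge\eta$ for all $z\in c_0(I)$. Indeed, choose $\lambda>0$ such that the numbers $2\lambda|w|$, one for each term of $F$, add up to at most one. Use $\zeta$ to select each term with probability $2\lambda|w|$, and to generate its $\theta$ and, in type (A), its $M$. The test returns $(b,M,\lambda\theta)$ if the selected term has type (B), or if it has type (A) and $\omega_i=\sgn w$ at its target $i$. In all other cases it returns a fixed $b$, the empty set, and a threshold uniform on $[3,4]$.

In these other cases $\Delta_z<0$ whenever $\|z\|\le2$. So for $\|z\|\le2$ we have $N(z)=\lambda F(z/\lambda)$ and $\|N(z)-z\|\ge\lambda\eta$. For $\|z\|>2$ we have $\|N(z)-z\|\ge1$, since $\|N(z)\|\le1$. Finally, given the selected term, $\omega$ and $M$, the threshold is uniform on one of finitely many intervals. This gives the constant $K$.

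\medskip\noindent\emph{Step 3: the circuit.} Let $\eta$ be the reciprocal of a large integer. Take $I_0=\{o,g_{-1},g_0,g_1\}$. Let $I_1$ consist of $\N$, two indices $\mathsf m$ and $\mathsf a$, and indices $p_{j,0},p_{j,1},q_j$ for the integers $0\le j<62/\eta$. Write $[i]=z_i^+-z_o$ for $i\in I_1$.

Terms of type (A) with $b=o$ and $M=\{i\}$ are ramp functions of $[i]$. On the range $[i]\ge-1$, their sums give every continuous function of $[i]$ that has finitely many linear pieces and is eventually constant. Let $f_1$ rise linearly from $0$ to $1$ on $[0.6,0.7]$, and let $f_2$ do so on $[1.2,1.8]$; both are constant on either side. Let $f_3(s)=\min\{s^+,62\}$. Let $\tilde h_e$ be a function of the same piecewise linear kind within $\eta$ of $h_e\circ f_3$.

Partition $\N$ into blocks in two ways: $\{1,2\},\{3,4\},\ldots$ and $\{1\},\{2,3\},\{4,5\},\ldots$. Let $M_0$ and $M_1$ be random unions of blocks of the first and second partition, with each block included independently with probability $1/2$. Define $F_o=0$ and
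\begin{align*}
F_{p_{j,s}}&=\PP\Big(\max_{k\in M_s\cup\{\infty\}}z_k-z_o>\theta\Big),&&\theta\text{ uniform on }[j\eta,(j+1)\eta],\\
F_{q_j}&=f_1([p_{j,0}])+f_1([p_{j,1}]),\\
F_{\mathsf m}&=\eta\sum_jf_2([q_j]),\\
F_{\mathsf a}&=62\,\PP\Big(\max_{k\in\N\cup\{\infty\}}z_k-z_o>\theta\Big)-f_3([\mathsf m]),&&\theta\text{ uniform on }[0,62],\\
F_{g_e}&=f_3([\mathsf m])+\tilde h_e([\mathsf a])+\sqrt\eta.
\end{align*}
The coordinates $l\in\N$ of $F$ are the sum of $(1-f_3([\mathsf a]))^+\id_{\{l=1\}}$ and six terms of type (B). There is one such term for each direction $e$ and each of the two sets $S$ of odd and even integers. It has $\sigma=\sigma_e$, $b=g_e$, $w=20$, and $\theta$ uniform on $[0,5]$. Note that $\sigma_e$ is injective on each parity class.

\medskip\noindent\emph{Step 4: verification.} Suppose $\|F(z)-z\|\le\eta$. Let $y$ be the restriction of $z$ to $\N$, with $m=m(y)$ and $\alpha=\alpha(y)$. The constants in $O(\cdot)$ below are absolute. We have $|z_o|\le\eta$. So $[i]\ge-1$, and $[i]$ is within $2\eta$ of $F_i^+$ for all $i\in I_1$. Also $0\le F_l\le61$ for $l\in\N$, so $m+\alpha\le61+\eta$.

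If $(j+2)\eta<m$, there are two indices at distance at least two where $y$ exceeds every value of $\theta+z_o$ with $\theta\in[j\eta,(j+1)\eta]$. They lie in different blocks of both partitions. So $F_{p_{j,0}}$ and $F_{p_{j,1}}$ are at least $3/4$. Then $F_{q_j}=2$ and $f_2([q_j])=1$.

If $(j-1)\eta\ge m$, then $\theta+z_o\ge m\ge0$. The set $\{k:y_k>m\}$ lies in a single block of one of the partitions. So $F_{p_{j,s}}\le1/2$ for some $s$. Then $F_{q_j}\le1$ and $f_2([q_j])=0$.

At most three values of $j$ fall under neither case. Therefore $F_{\mathsf m}=m+O(\eta)$. In turn,
\[
f_3([\mathsf m])=m+O(\eta),\qquad f_3([\mathsf a])=\alpha+O(\eta),\qquad z_{g_e}=m+h_e(\alpha)+\sqrt\eta+O(\eta).
\]
For small $\eta$, we obtain $z_{g_e}\ge m\ge0$. So each parity class contains at most one $k$ with $y_k>z_{g_e}$. By \eqref{eq:typeB}, the pair $(e,k)$ contributes $4\min\{(y_k-z_{g_e})^+,5\}$ to coordinate $\sigma_e(k)$. Hence $F_l(z)=T_l(y)+O(\sqrt\eta)$ uniformly in $l\in\N$, and $\|T(y)-y\|=O(\sqrt\eta)$. For small $\eta$, this contradicts \eqref{eq:gap}. For such an $\eta$, the circuit $F$ has the property required in Step 2.
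\qed

\begin{thebibliography}{99}

\bibitem[Aldous(1977)]{aldous77}
Aldous, D.~J. (1977). Limit theorems for subsequences of arbitrarily-dependent sequences of random variables. \emph{Z. Wahrsch. Verw. Gebiete}, 40, 59--82.

\bibitem[Balder(1988)]{balder88}
Balder, E.~J. (1988). Generalized equilibrium results for games with incomplete information. \emph{Math. Oper. Res.}, 13, 265--276.

\bibitem[Bayraktar and Han(2023)]{bh23}
Bayraktar, E. and Han, B. (2023). Existence of Markov equilibrium control in discrete time. \emph{SIAM J. Financial Math.}, 14. arXiv:2308.07227.

\bibitem[Bayraktar et~al.(2023)]{bhwz23}
Bayraktar, E., Huang, Y.-J., Wang, Z., and Zhou, Z. (2023). Relaxed equilibria for time-inconsistent Markov decision processes. arXiv:2307.04227.

\bibitem[Bj\"ork and Murgoci(2014)]{bjork14}
Bj\"ork, T. and Murgoci, A. (2014). A theory of Markovian time-inconsistent stochastic control in discrete time. \emph{Finance Stoch.}, 18, 545--592.

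\bibitem[Cao and Wang(2026)]{cw26}
Cao, F. and Wang, Z. (2026). Time-inconsistent MDPs with entropy regularization: Equilibrium existence and policy iteration. arXiv:2608.20811.

\bibitem[Daskalakis et~al.(2009)]{dgp09}
Daskalakis, C., Goldberg, P.~W., and Papadimitriou, C.~H. (2009). The complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.}, 39, 195--259.

\bibitem[Feinberg and Piunovskiy(2006)]{fp06}
Feinberg, E.~A. and Piunovskiy, A.~B. (2006). On the Dvoretzky--Wald--Wolfowitz theorem on nonrandomized statistical decisions. \emph{Theory Probab. Appl.}, 50, 463--466.

\bibitem[Hern\'andez-Lerma and Lasserre(1999)]{hl99}
Hern\'andez-Lerma, O. and Lasserre, J.~B. (1999). \emph{Further Topics on Discrete-Time Markov Control Processes}. Springer.

\bibitem[Huang and Zhou(2021)]{hz21}
Huang, Y.-J. and Zhou, Z. (2021). Strong and weak equilibria for time-inconsistent stochastic control in continuous time. \emph{Math. Oper. Res.}, 46, 428--451.

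\bibitem[Ja\'skiewicz and Nowak(2021)]{jn21}
Ja\'skiewicz, A. and Nowak, A.~S. (2021). Markov decision processes with quasi-hyperbolic discounting. \emph{Finance Stoch.}, 25, 189--229.

\bibitem[Kechris(1995)]{kechris95}
Kechris, A.~S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

\bibitem[Klee(1955)]{klee55}
Klee, V.~L. (1955). Some topological properties of convex sets. \emph{Trans. Amer. Math. Soc.}, 78, 30--45.

\bibitem[Levy(2013)]{levy13}
Levy, Y.~J. (2013). Discounted stochastic games with no stationary Nash equilibrium: Two examples. \emph{Econometrica}, 81, 1973--2007.

\bibitem[Levy and McLennan(2015)]{lm15}
Levy, Y.~J. and McLennan, A. (2015). Corrigendum to ``Discounted stochastic games with no stationary Nash equilibrium: Two examples''. \emph{Econometrica}, 83, 1237--1252.

\bibitem[Lin and Sternfeld(1985)]{ls85}
Lin, P.~K. and Sternfeld, Y. (1985). Convex sets with the Lipschitz fixed point property are compact. \emph{Proc. Amer. Math. Soc.}, 93, 633--639.

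\bibitem[Nowak(1985)]{nowak85}
Nowak, A.~S. (1985). Existence of equilibrium stationary strategies in discounted noncooperative stochastic games with uncountable state space. \emph{J. Optim. Theory Appl.}, 45, 591--602.

\bibitem[Nowak and Raghavan(1992)]{nr92}
Nowak, A.~S. and Raghavan, T.~E.~S. (1992). Existence of stationary correlated equilibria with symmetric information for discounted stochastic games. \emph{Math. Oper. Res.}, 17, 519--526.

\bibitem[Rieder(1978)]{rieder78}
Rieder, U. (1978). Measurable selection theorems for optimization problems. \emph{Manuscripta Math.}, 24, 115--131.

\bibitem[Strotz(1955)]{strotz55}
Strotz, R.~H. (1955). Myopia and inconsistency in dynamic utility maximization. \emph{Rev. Econom. Stud.}, 23, 165--180.

\end{thebibliography}

\end{document}
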